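\documentclass[11pt]{amsart}
\usepackage[margin=2.0cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Blow-up in the vector Kuramoto-Sivashinsky equation]{Finite-time blow-up for the vector Kuramoto-Sivashinsky equation with smooth forcing in dimensions five and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
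The vector Kuramoto-Sivashinsky equation has neither an energy cancellation nor a maximum principle. We prove that it develops singularities on $\T^d$, $d\ge5$, under a suitable force that is smooth in space and time. The solution starts from rest, one of its components vanishes identically, and its $L^2$ norm becomes infinite in finite time. No curl-free condition is imposed. In dimension five the $L^2$ norm is subcritical, and the incompressible equation with the same dissipation is globally regular. The singularity is driven by an instability of curved shear layers that is caused by the biharmonic term itself. In dimensions two and three, where the unforced problem is not settled here, we prove blow-up after adding an arbitrarily small linear term of order zero with a smooth coefficient.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Kuramoto-Sivashinsky Equation}
The Kuramoto-Sivashinsky equation arose in work on reaction-diffusion systems \cite{KT} and on flame fronts \cite{Si}. We study its vector form
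\begin{equation}\label{KSE}
\cK(u):=\partial_tu+(u\cdot\nabla)u+\lambda\Delta u+\Delta^2u=f,\qquad u(0)=u_0,
\end{equation}
on $\T^d=\R^d/(2\pi\mathbb Z)^d$. Here $u$ takes values in $\R^d$ and $f$ is a given force. As in \cite{LRY,RV}, the velocity need not be a gradient. The usual range of the parameter is $\lambda>0$. We allow every $\lambda\in\R$, so the hyperviscous Burgers equation is included.

Solutions are global when $d=1$ \cite{Ta}. For $d=2$, global existence has been proved under restrictions on the domain or the data; see, e.g., \cite{AM,KM,ST}. Allouba \cite{Al} proved it on $\R^d$, $d\le15$, for a scalar equation that describes velocities with a fixed direction. Blow-up is known under other boundary conditions \cite{LT,Po} and for superquadratic Hamilton-Jacobi nonlinearities \cite{BBT}.

Larios, Rahman and Yamazaki \cite{LRY}, and later Rahman and Verma \cite{RV}, obtained regularity criteria for the unforced equation with $d=2,3$, some of which involve only $d-1$ components of $u$. Both papers are motivated by the question of global regularity, and both ask whether one component suffices when $d=3$. Larios and Titi \cite[Section 5]{LT} asked, also for $d=2,3$, whether hyperviscosity can create a singularity in the otherwise regular viscous Burgers equation. Behind these problems lie two structural questions.
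\begin{itemize}
\item \textbf{[Q1.]} Can the transport term in \eqref{KSE} overcome the biharmonic dissipation on a torus, in a dimension where the energy is subcritical?
\item \textbf{[Q2.]} For $d=2,3$, can global regularity be proved by an argument that is insensitive to smooth lower-order terms? Can the one-component criterion for $d=3$ be proved in this way?
\end{itemize}
The scaling $u\mapsto\beta^3u(\beta x,\beta^4t)$ makes $L^2$ subcritical precisely when $d\le5$.

\subsection{Blow-up with Smooth Forcing}
Theorem \ref{main} answers Q1 affirmatively, with a smooth force. For every $d\ge5$ and $T>0$ there is $f\in C_c^\infty(\T^d\times(0,\infty))$ for which the solution with $u_0=0$ satisfies
\[
\|u(t)\|_{L^\infty}\asymp(T-t)^{-56/57},\qquad \|u(t)\|_{L^2}\to\infty\qquad\text{as }t\uparrow T.
\]
Two neighboring equations are globally regular in dimension five for all smooth forces. One is the viscous Burgers equation, by the maximum principle. The other is the incompressible Navier-Stokes equation with dissipation $\Delta^2$, by the theorem of Lions \cite{Li}. Thus the loss of both the maximum principle and the divergence-free condition permits an actual singularity. We know of no earlier singular solution of \eqref{KSE} with smooth data and force on a torus of dimension at most five.

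Theorem \ref{low} answers Q2 negatively. We do not prove blow-up for $f=0$, or with an additive smooth force for $d\le4$, and we make no claim about gradient solutions.

Let us describe the mechanism. Consider a thin layer along a curved hypersurface in $\R^4$. Let $U\in\R^3$ be the tangential velocity, $V$ the normal velocity and $y$ the normal coordinate. To leading order,
\[
U_t+VU_y+U_{yyyy}=0,\qquad V_t+VV_y+V_{yyyy}=Q(U),
\]
where the centrifugal force $Q$ is given by the second fundamental form. For $Q(U)=U_2^2-U_1U_3$, the pair $U=(1,y,y^2)$, $V=0$ is stationary. Its linearization leads to
\[
(\partial_t+\partial_y^4)^3V=-8\partial_y^3V.
\]
The right side comes from the commutator of $\partial_y^4$ with $y$. It makes a wave of frequency $K>0$ grow at the rate $\sqrt3K-K^4$. Such waves can be started by an extremely small force, and their mean quadratic effect can amplify $U$. There are two difficulties.
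\begin{enumerate}
\item \textbf{(Difficulty 1)} The mean velocity must stay close to the cone $Q(U)=0$, but the waves produce a negative eddy diffusivity that moves it off the cone. We cancel this with oblique waves, whose eddy diffusivity is positive. This is the only use of the fifth coordinate.
\item \textbf{(Difficulty 2)} What remains is a dispersive term $JU_{yyy}$, and only $J>0$ can be produced. We need a singular profile that is driven by a term of this sign.
\end{enumerate}

The general scheme is that of OpenAI's construction for the forced Navier-Stokes equations \cite{OA}; see also the exposition of Lei and Ren \cite{LR}. It consists of a singular background, pulses amplified from tiny seeds, an auxiliary variable that separates them, and correction of the residual to all orders. Earlier forced singularities built from amplified oscillations are due to C\'ordoba and Mart\'inez-Zoroa \cite{CM}; see also \cite{ABC}. Waves whose frequency is swept by a shear are classical \cite{CC}. The new ingredients here are the instability above, the geometry of the cone, and the dispersive amplification.

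\subsection{Plan for the Paper}
Section \ref{sec2} introduces the background flow and the waves, and computes the residual. Section \ref{sec3} contains the two theorems and their proofs. The Appendix constructs the profile.

\section{Preliminaries}\label{sec2}
In this section $d=5$ and the singular time is $t=0$. Throughout the paper, $\psi$ is a smooth even function, nonincreasing on $[0,\infty)$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-\frac34,\frac34]$.

\subsection{Notations and Spaces}
Write $x=(X,x_4,z)$ with $X\in\R^3$ and $z\in\T$. Let $Q(\cdot,\cdot)$ be the symmetric bilinear form of $Q(U)=U_2^2-U_1U_3$. We use the coordinates $(X,y,z)$ and the unknowns $(U,V)$ given by
\begin{equation}\label{ansatz}
y=x_4+\tfrac12Q(X),\qquad u=(U,\;V-Q(X,U),\;0).
\end{equation}
Set $\cA=\Delta^2+\lambda\Delta$ and $\Delta_0=\partial_y^2+\partial_z^2$. In these coordinates,
\[
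D:=\partial_t+u\cdot\nabla=\partial_t+U\cdot\nabla_X+V\partial_y,\qquad
\Delta=\Delta_0+\sum_{i=1}^3\bigl(\partial_{X_i}+Q(X,e_i)\partial_y\bigr)^2.
\]
Since $DX=U$, we have $\cK(u)=(R_U,\,R_V-Q(X,R_U),\,0)$, where
\begin{equation}\label{res}
R_U=(D+\cA)U,\qquad R_V=(D+\cA)V-Q(U)-[\cA,Q(X,\cdot)]U.
\end{equation}

On $\mathcal O=\{(t,X,y):t\le0\}\setminus\{0\}$ we use the dilations
\[
\delta_r(t,X,y)=(r^{228}t,\,r^2X,\,r^{56}y).
\]
Fix a smooth function $q>0$ on $\mathcal O$ with $q\circ\delta_r=rq$. We work on sets $\{q<q_0\}$, and $q_0$ may be decreased at each step.

For $j\ge3$, let $N_j$ be the power of two in $[j^2,2j^2)$, and put $P_j=N_j2^{-248j}$. Then $P_j/P_{j+1}\in\{2^{247},2^{248}\}$. We introduce a fast time $\theta\in\R$, which will be set equal to $t$ at the end. Accordingly, $\partial_t$ is replaced by $\partial_t+\partial_\theta$ in \eqref{res}.

We give $\partial_t,\partial_{X_i},\partial_y,\partial_\theta$ the \emph{weights} $228,2,56,248$. The total weight of $\partial^\alpha$ is denoted by $[\alpha]$.

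\begin{definition}
The space $S^r$ consists of the smooth functions $F(t,X,y,\theta)$ that are $P_j$-periodic in $\theta$ on $\{q<2^{-j-1}\}$ for every $j$, and that satisfy
\begin{equation}\label{symbol}
|\partial^\alpha F|\le C_\alpha\, q^{r-[\alpha]}|\log q|^{C_\alpha}\qquad\text{for all }\alpha.
\end{equation}
We call $F$ \emph{slow} if it does not depend on $\theta$.
\end{definition}

We have $S^rS^{r'}\subset S^{r+r'}$, and smooth homogeneous functions of degree $r$ belong to $S^r$. Let $\langle F\rangle$ be the average in $\theta$. Let $IF$ be the primitive of $F-\langle F\rangle$ in $\theta$ with zero average. Near each point there is a period of length $O(q^{248}|\log q|^2)$, so $I$ maps $S^r$ to $S^{r+248}$.

\subsection{The Background Flow}
The following lemma is proved in the Appendix.

\begin{lemma}\label{profile}
There is a smooth function $H_0(\tau,s)>0$ on $\{\tau\ge0\}\setminus\{(0,0)\}$ such that:
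\begin{enumerate}
\item $H_0(r^{228}\tau,rs)=r^{224}H_0(\tau,s)$ for $r>0$;
\item $\partial_s^3H_0$ vanishes exactly at $s=-\tau^{1/228}$, and this zero is simple;
\item $\partial_\tau H_0/\partial_s^3H_0$ extends to a smooth positive function.
\end{enumerate}
\end{lemma}

Choose a smooth odd function $\Xi$ with $\Xi'>0$ and $\Xi(r)=r^{1/56}$ for $r\ge1$. Put
\[
\tau=-t+|X|^{114},\qquad s=\tau^{1/228}\,\Xi(y\tau^{-56/228}).
\]
Then $s$ extends smoothly to $\mathcal O$, is homogeneous of degree one, and has $s_y>0$. Thus $(t,X,s)$ are also coordinates on $\mathcal O$, and $H_0$ becomes a function on $\mathcal O$.

A slow function $H$ is \emph{admissible} if $H/H_0-1\in S^1$. For such $H$ we define
\[
\Gamma=\frac{(1,s,s^2)}H,\qquad E=\frac{s_y^2}{H^2}\in S^{-558},\qquad
w=-\frac{s_y^3\,\partial_s^3H}{H}\in S^{-168},\qquad g=-\frac{\partial_t|_sH}{H}\in S^{-228}.
\]
A subscript $0$ refers to $H=H_0$. Direct calculation gives
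\begin{equation}\label{gram}
Q(\Gamma)=Q(\Gamma,\Gamma_y)=0,\qquad Q(\Gamma_y)=-Q(\Gamma,\Gamma_{yy})=E,\qquad
\det(\Gamma,\Gamma_y,\Gamma_{yy})=2s_y^3H^{-3}.
\end{equation}

We expand vectors in the frame $(\Gamma_y,\Gamma_{yy},\Gamma)$, in this order. By Cramer's rule,
\begin{equation}\label{cramer}
\text{the coordinates of }\partial^\alpha\Gamma\text{ belong to }S^{56-[\alpha]},\ S^{112-[\alpha]},\ S^{-[\alpha]}.
\end{equation}
The third coordinates of $\Gamma_{yyy}$ and $\Gamma_t$ are $w$ and $g$. To see this, fix $(t,X,s_0)$ and write the quadratic Taylor polynomial of $H$ at $s_0$ as $\ell\cdot(1,s,s^2)$. Then
\[
\ell\cdot\Gamma=1-\frac{\partial_s^3H}{6H}(s_0)\,(s-s_0)^3+O((s-s_0)^4).
\]
Hence $\ell$ is the third coordinate functional at $s_0$, and $\ell\cdot\Gamma_{yyy}=w$ there. Moreover $\Gamma_t=g\Gamma+(s_t/s_y)\Gamma_y$.

By Lemma \ref{profile},
\begin{equation}\label{J}
g_0+J_0w_0=0,\qquad\text{where $J_0$ is smooth, positive and homogeneous of degree $-60$.}
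\end{equation}
The function $w_0$ has a simple zero on $\Sigma=\{s=-\tau^{1/228}\}$ and no other zeros. Hadamard's lemma on rescaled dyadic shells therefore shows that
\begin{equation}\label{divide}
\text{if $F\in S^r$ is slow and vanishes on $\Sigma$, then $F/w_0\in S^{r+168}$.}
\end{equation}

\subsection{Wave Packets}
For $E,K>0$ and $\xi\in\R$, put
\[
\Lambda=K^2+\xi^2,\qquad \mu=\sqrt3\,(EK\Lambda)^{1/3}-\Lambda^2.
\]
This will be the growth rate of a wave with frequency $(K,\xi)$ in $(y,z)$. Where $\mu=0$, we have
\begin{equation}\label{marginal}
3\sqrt3\,EK=\Lambda^5,\qquad \partial_K\mu=\frac{\Lambda^2}{3K}\Bigl(1-\frac{10K^2}\Lambda\Bigr).
\end{equation}

\emph{Frequencies.} Fix a point $p_*$ of the compact shell $\{\frac12\le q\le1\}$ and let $E=E_0(p_*)$. Then $\mu$ has a zero $(K_+,\xi_+)$ with $\xi_+=0$ and a zero $(K_-,\xi_-)$ with $\xi_-^2=3K_-^2$. They satisfy $\Lambda_+^{9/2}=2\Lambda_-^{9/2}$, and $\partial_K\mu<0$ at both. We move the second zero slightly along $\{\mu=0\}$ so that $\xi_-$ is a dyadic rational.

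Choose $\eta\in\R^3$ so that $\eta\cdot\partial_y\Gamma_0(p_*)$ is negative and small. For $|\sigma|\le1$, let $\mu_\pm(p,\sigma)$ be the value of $\mu$ at
\[
E=E_0(p),\qquad K=K_\pm-\sigma\,\eta\cdot\partial_y\Gamma_0(p),\qquad \xi=\xi_\pm.
\]
By continuity, $p_*$ has a relative neighborhood $B\subset\{\frac14<q<2\}$ on whose closure the following hold.
\begin{itemize}
\item[(a)] $K>0$, $|\mu_\pm|\le\Lambda^2$ and $\partial_\sigma\mu_\pm<0$, and $\mu_\pm(p,\cdot)$ has a zero $\sigma_\pm(p)\in(-\frac14,\frac14)$.
\item[(b)] At these zeros, $\pm(K^2-\xi_\pm^2)>0$, and the two values of $\Lambda$ satisfy $\Lambda_+>\Lambda_-$.
\end{itemize}
Cover the shell by finitely many such sets $B_n$, each with its constants $K_\pm,\xi_\pm,\eta$. Choose $\phi_n\in C_c^\infty(B_n)$ with $\sum_{j,n}(\phi_n\circ\delta_{2^j})^2=1$. A \emph{label} is a triple $\nu=(j,n,\pm)$ with $j$ large. Its \emph{patch} is $\delta_{2^{-j}}B_n$, and we write $\phi_\nu=\phi_n\circ\delta_{2^j}$. On the patch we write $p=\delta_{2^j}(t,X,y)\in B_n$.

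\emph{Time slots.} Choose numbers $\vartheta_{n,\pm}$ that, together with $1$, are rationally independent. The \emph{slots} of $\nu$ are the intervals
\[
\theta=P_j(l+\vartheta_{n,\pm}+c_0\sigma),\qquad |\sigma|\le1,\quad l\in\mathbb Z.
\]
If two patches meet, their levels $j\le j'$ differ by at most two, so $P_j/P_{j'}$ lies in a fixed finite set of positive integers. If the labels are distinct, rational independence shows that the centers of their slots are at least a fixed multiple of $P_j$ apart. We fix $c_0\in(0,\frac12)$ so small that these slots are disjoint. Put $L_j=c_0N_j\asymp j^2$.

\emph{Phases and envelopes.} On the patch and slots of $\nu$, define
\begin{gather*}
\eta_\nu=(c_0P_j)^{-1}\bigl(2^{-218j}\eta_1,\,2^{-217j}\eta_2,\,2^{-216j}\eta_3\bigr),\qquad
\Phi_\nu=2^{62j}(K_\pm y+\xi_\pm z)+\eta_\nu\cdot(X-c_0P_j\sigma\Gamma),\\
G_\nu=\exp\Bigl(L_j\int_{\sigma_\pm(p)}^\sigma\mu_\pm(p,\sigma')\,d\sigma'\Bigr).
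\end{gather*}
The phase depends on $H$ through $\Gamma$, while the envelope does not. For large $j$, the function $e^{i\Phi_\nu}$ is $2\pi$-periodic in $z$. By (a),
\begin{equation}\label{gauss}
e^{-CL_j(\sigma-\sigma_\pm)^2}\le G_\nu\le e^{-cL_j(\sigma-\sigma_\pm)^2}.
\end{equation}

\begin{definition}
A \emph{field of order $r$} is a real formal sum
\[
F=F^0+\sum_\nu\sum_{0<|m|\le m_0}F_{\nu,m}e^{im\Phi_\nu},
\]
with $m_0$ finite and all coefficients in $S^r$. We require that $F_{\nu,m}$ be supported in $\operatorname{supp}\phi_\nu$ and in the part $|\sigma|\le\frac34$ of the slots of $\nu$. We also require that it satisfy \eqref{symbol}, uniformly in $\nu$, with the additional factor $G_\nu$ on the right. We call $F^0$ the \emph{mean part} and $F-F^0$ the \emph{wave part}.

A sum of this form is \emph{negligible} if all derivatives of its coefficients are $O(q^M)$ for every $M$. The factor $G_\nu$ is not required here.
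\end{definition}

We identify a field with its list of coefficients, so that fields can be compared for different $H$. Waves with distinct labels have product zero, and $G_\nu\le1$. Hence fields can be multiplied, and their orders add. By \eqref{gauss}, a wave supported in $|\sigma|\ge\frac12$ carries a factor $e^{-cj^2}$ and is negligible.

\subsection{The Residual}
We look for $U$ in the form
\begin{equation}\label{U}
U=\Gamma+\chi_1\Gamma_y+\chi_2\Gamma_{yy}+\chi_3\Gamma,\qquad Y=(\chi_1,\chi_2,\chi_3,V).
\end{equation}
Let $R(H,Y)$ consist of the three frame coordinates of $R_U$, followed by $R_V$. We say that an unknown $Y$, or a residual $R$, has \emph{grade $k$} if its components are fields of the following orders:
\[
\begin{array}{c|cccc}
Y&k+62&k+124&k+18&k-186\\ \hline
R&k-186&k-124&k-230&k-434
\end{array}
\]

Below, $\partial_\theta$ acts on coefficients only. The operator $\partial_\Phi$ multiplies $F_{\nu,m}$ by $im$ and annihilates $F^0$. On a wave with label $\nu$ we set $K=\partial_y\Phi_\nu$, $\xi=\partial_z\Phi_\nu$ and $\Lambda=K^2+\xi^2$. Define
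\begin{gather*}
\cL Y=(\partial_\theta+\Lambda^2\partial_\Phi^4)Y+
\begin{pmatrix}V\\4K\Lambda\partial_\Phi^3\chi_1\\ w\,[4K\Lambda\partial_\Phi^3\chi_2+(2\Lambda+4K^2)\partial_\Phi^2\chi_1]\\2E\chi_2\end{pmatrix},\\
\cB(Y,Y)=(VK-\chi_1K_\theta)\partial_\Phi Y+
\begin{pmatrix}0\\V\chi_1\\wV\chi_2\\-E\chi_1^2\end{pmatrix}.
\end{gather*}
We extend $\cB$ to a symmetric bilinear map. Since $K$ and $\xi$ have order $-62$, the operator $\cL$ preserves grades and $\cB$ adds them. The residual $(0,0,g,0)$ has grade $2$.

\begin{lemma}\label{expand}
If $H$ is admissible and $Y$ has grade $0$, then
\[
R(H,Y)=(0,0,g,0)+\cL Y+\cB(Y,Y)+\cP(H,Y),
\]
where $\cP$ has grade $4$. Suppose that $H/H_0$ is changed by a slow element of $S^k$, $k\ge1$, and $Y$ by a term of grade $k$. Then $\cP$ changes by a term of grade $k+4$, and the changes in the coefficients of $\cL$ and $\cB$ gain $k$ orders.
\end{lemma}

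\begin{proof}
We first consider derivatives of fields. We have $|\eta_\nu|\le Cq^{-32}$, and $c_0P_j\sigma\,\eta_\nu\cdot\Gamma$ has order $-6$. Hence $\partial_{X_i}$ lowers the order of a field by at most $32$, and $\partial_y-K\partial_\Phi$ lowers it by at most $56$. Also $\partial_z=\xi\partial_\Phi$. Multiplication by $X_i$ gains two orders. It follows that every monomial in $\cA-\Delta_0^2$ lowers the order by at most $244$.

Next, $U$ has order $-224$, and
\[
D\Phi_\nu=VK+\eta_\nu\cdot(U-\Gamma)-c_0P_j\sigma(\partial_t+U\cdot\nabla_X)(\eta_\nu\cdot\Gamma).
\]
Since $\eta_\nu\cdot\Gamma_y=-K_\theta$, this equals $VK-\chi_1K_\theta$ up to order $-242$. On coefficients, $\partial_t+U\cdot\nabla_X+V\partial_y$ lowers the order by at most $242$. Therefore
\begin{equation}\label{principal}
D+\cA=\partial_\theta+(VK-\chi_1K_\theta)\partial_\Phi+\Lambda^2\partial_\Phi^4
\end{equation}
up to an operator that lowers the order by at most $244$.

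Leibniz' rule writes $R_U$ as a sum of terms $F\,\partial^\alpha\Gamma$. If $F$ has order $r$, we call $\omega=r-[\alpha]$ the size of the term. By \eqref{cramer}, its three coordinates have grades
\[
\omega+242,\qquad \omega+236,\qquad \omega+230.
\]
Thus terms of size at least $-226$ can be put in $\cP$. For terms of size at least $-232$, only the third coordinate has to be kept.

When $D$ falls on the frame vectors in \eqref{U}, we obtain
\[
V\Gamma_y+V\chi_1\Gamma_{yy}+V\chi_2\Gamma_{yyy}+\Gamma_t+V\chi_3\Gamma_y
\]
and terms of size at least $-226$. The last displayed term has grade $18$. The third and fourth have sizes $-230$ and $-228$, and contribute $wV\chi_2+g$ to the third coordinate.

All terms of $\cA\Gamma$ have size at least $-224$. The term of \eqref{U} containing $\chi_i$ has size $6i$. Apply $\Delta_0^2$ to it and let $l$ derivatives fall on the frame vector. The result has size $6(i+l)-248$, so only $i+l\le3$ matters. These terms add up to
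\[
(\Delta_0^2\chi_1)\Gamma_y+(\Delta_0^2\chi_2+4\partial_y\Delta_0\chi_1)\Gamma_{yy}+(\Delta_0^2\chi_3)\Gamma
+\bigl(4\partial_y\Delta_0\chi_2+(2\Delta_0+4\partial_y^2)\chi_1\bigr)\Gamma_{yyy}.
\]
Now apply $\cA-\Delta_0^2$ instead. If an $X$-derivative falls on the frame vector, the size is at least $-182$. Otherwise it is at least $6(i+l)-244$, and for $i+l=1,2$ the term is a multiple of $\Gamma_y,\Gamma_{yy}$, respectively. In every case the grade is at least $4$. Together with \eqref{principal}, this gives the first three components.

For the fourth component, \eqref{gram} gives
\[
Q(U)=E\chi_1^2-2E\chi_2+\bigl[E_y\chi_1\chi_2+Q(\Gamma_{yy})\chi_2^2-2E\chi_2\chi_3\bigr],
\]
and the bracket has grade $6$. The commutator in \eqref{res} contains at most three spatial derivatives of $U$. It has order $-410$ and hence grade $24$.

Finally, the coefficients of every term above are sums of products of fixed symbols, derivatives of coefficients of $Y$, and derivatives of $(H/H_0)^{\pm1}$. Changing one factor at a time proves the last assertion.
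\end{proof}

\section{Main Results}\label{sec3}
Our main result is the following theorem. It is proved in Sections \ref{linear}--\ref{sum}. Dimensions two and three are treated in Section \ref{lowdim}.

\begin{theorem}\label{main}
Let $d\ge5$, $\lambda\in\R$ and $T>0$. There exist $f\in C_c^\infty(\T^d\times(0,\infty);\R^d)$ and a solution $u\in C^\infty(\T^d\times[0,T);\R^d)$ of \eqref{KSE} with $u_0=0$ such that
\[
c(T-t)^{-56/57}\le\|u(t)\|_{L^\infty}\le C(T-t)^{-56/57}
\]
for $t$ close to $T$, and $\|u(t)\|_{L^2}\to\infty$ as $t\uparrow T$. Moreover $u_i\equiv f_i\equiv0$ for $i\ge5$.
\end{theorem}

Smooth solutions are unique, by the $L^2$ estimate for the difference of two solutions. Hence these data admit no global smooth solution.

\subsection{The Linear Results}\label{linear}
The \emph{defect} of a residual $R$ is the pair of slow functions
\[
\Pi R=\bigl(\langle R_2^0\rangle,\langle R_3^0\rangle\bigr).
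\]
Note that $\Pi\cL Y=0$ for every $Y$. The defect is the only obstruction to inverting $\cL$.

\begin{proposition}\label{inverse}
Let $H$ be admissible and let $F$ be a residual of grade $k$.
\begin{enumerate}
\item If $F$ has no wave part and $\Pi F=0$, there is $Z$ of grade $k$, with no wave part, such that $\cL Z=F$.
\item If $F$ has no mean part, there is $Z$ of grade $k$, with no mean part, such that $\cL Z-F$ is negligible.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), define the components of $Z$ successively by
\[
\chi_3=IF_3,\qquad \chi_2=IF_2+\frac{\langle F_4\rangle}{2E},\qquad V=I(F_4-2E\chi_2)+\langle F_1\rangle,\qquad \chi_1=I(F_1-V).
\]

For (2), fix a label, one of its slots and a harmonic $m\ge1$. Negative harmonics are obtained by conjugation. We pass to \emph{rescaled variables}: we use $(p,\sigma)$ as coordinates, and multiply each of $E,w,K,\xi$ by $2^{jr}$, where $r$ is its order. We do the same for the components of $Z$ and $F$, using the orders of grade $0$. The equation becomes
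\begin{equation}\label{ode}
L_j^{-1}\partial_\sigma\hat Z=(M_m-m^4\Lambda^2)\hat Z+\hat F,\qquad
M_m=\begin{pmatrix}0&0&0&-1\\4im^3K\Lambda&0&0&0\\ m^2w(2\Lambda+4K^2)&4im^3wK\Lambda&0&0\\0&-2E&0&0\end{pmatrix}.
\end{equation}
The coefficients and their derivatives differ from those for $H_0$ by $O(j^C2^{-j})$. The eigenvalues of $M_m$ are $0$ and the three cube roots of $8im^3EK\Lambda$. They are uniformly separated, so $M_m$ has a smooth diagonalization with uniform bounds. The eigenvalue with largest real part is $m\zeta$, where
\[
\zeta=2(EK\Lambda)^{1/3}e^{i\pi/6}.
\]
For $H=H_0$, condition (a) gives
\[
m\re\zeta-m^4\Lambda^2=m\mu_\pm-(m^4-m)\Lambda^2\le\mu_\pm.
\]
In eigenvector coordinates, the homogeneous equation for $\partial_\sigma\hat Z$ is diagonal up to a bounded matrix. Its propagator from $\sigma'$ to $\sigma\ge\sigma'$ therefore has norm at most
\begin{equation}\label{prop}
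C\,G_\nu(\sigma)/G_\nu(\sigma').
\end{equation}

Solve \eqref{ode} with $\hat Z(-1)=0$. By Duhamel's formula and \eqref{prop}, the bound $|\hat F|\le j^C2^{-jk}G_\nu$ gives a bound of the same form for $\hat Z$. Differentiating \eqref{ode} gives such bounds for all derivatives, by induction, at the cost of further powers of $L_j$. The solution operator preserves support in $p$. It also commutes with translations of $\theta$ by multiples of $P_j$, so it preserves the required periodicity.

We take $\psi(\sigma)\hat Z$, scaled back, as the coefficient of $Z$. The error is supported in $|\sigma|\ge\frac12$ and is negligible.
\end{proof}

We now define the pulses. In rescaled variables, the eigenvector of $M_1$ for $\zeta$ is
\begin{equation}\label{eig}
e=\Bigl(1,\ \frac{4iK\Lambda}\zeta,\ \frac w\zeta\Bigl(2\Lambda+4K^2-\frac{16K^2\Lambda^2}\zeta\Bigr),\ -\zeta\Bigr).
\end{equation}
Let $\hat Y$ solve \eqref{ode} with $m=1$, $\hat F=0$ and $\hat Y=G_\nu e$ at $\sigma=-1$. On every slot of $\nu$ set
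\[
Y_\nu[H]=\psi(\sigma)\re\bigl(\hat Ye^{i\Phi_\nu}\bigr),
\]
and scale back. By \eqref{prop} and the argument just given, $\phi_\nu Y_\nu[H]$ has grade $0$, and its image under $\cL$ is negligible. Subtracting the equations for two profiles shows in the same way that
\begin{equation}\label{lip}
\phi_\nu\bigl(Y_\nu[\tilde H]-Y_\nu[H]\bigr)\text{ has grade }k\quad\text{if }(\tilde H-H)/H_0\in S^k.
\end{equation}

The third component of $\hat Y$ does not enter the other three equations, and $w$ is independent of $\sigma$. Hence this component is $w$ times the one obtained by putting $w=1$ in \eqref{ode} and \eqref{eig}. On the patch we may therefore write
\[
\Pi\cB(Y_\nu,Y_\nu)=(b_{\nu,2},\,w\,b_{\nu,3}),\qquad b_\nu[H]=(b_{\nu,2},b_{\nu,3})\in S^{-124}\times S^{-62}.
\]
Under the hypothesis of \eqref{lip}, the change in $b_\nu$ gains $k$ orders. The two entries of $b_\nu$ are the eddy diffusivity and the eddy dispersion of the pulse.

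\begin{proposition}\label{stress}
Let $H=H_0$, let $j$ be large, and write $b_\pm$ for $b_{(j,n,\pm)}$. In rescaled variables, the matrix with columns $b_+,b_-$ is invertible, and each derivative of its inverse is bounded by a power of $j$. On the patch there are slow functions $a_\pm>0$, with $a_\pm\in S^1$ and $1/a_\pm\in S^{-1}$ uniformly in the label, such that
\begin{equation}\label{amp}
a_+^2b_++a_-^2b_-=(0,J_0).
\end{equation}
\end{proposition}

\begin{proof}
We work in rescaled variables with $w=1$. Let $\gamma$ be the coordinate of $\hat Y$ along $e$. Let $\varrho$ be the norm of the other three eigenvector coordinates, divided by $|\gamma|$. The other eigenvalues of $M_1$ have nonpositive real part, whereas $\re\zeta\ge c>0$. Hence
\[
\partial_\sigma\varrho\le-cL_j\varrho+C(1+\varrho)^2,\qquad \varrho(-1)=0,\qquad
\bigl|\partial_\sigma\log|\gamma|-L_j\mu_\pm\bigr|\le C(1+\varrho).
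\]
It follows that $\varrho\le C/L_j$, that $|\gamma|\asymp G_\nu$, and that $\hat Y=\gamma\,(e+O(1/L_j))$.

After rescaling, $K_\theta=O(1/L_j)$. Writing $e=(\chi_1,\chi_2,\chi_3,V)$, we obtain
\[
b_\pm=\frac{c_0}2\int_{-1}^1\psi^2|\gamma|^2\bigl(\beta_\pm(\sigma)+O(1/L_j)\bigr)\,d\sigma,\qquad
\beta_\pm=\re\Bigl(\overline V(iK\chi_2+\chi_1),\ \overline V(iK\chi_3+\chi_2)\Bigr).
\]
By \eqref{gauss}, $b_\pm=d_\pm\bigl(\beta_\pm(\sigma_\pm)+O(L_j^{-1/2})\bigr)$ with scalars $d_\pm\asymp L_j^{-1/2}$.

At $\sigma_\pm$ we have $\zeta=\frac2{\sqrt3}\Lambda^2e^{i\pi/6}$. The two entries of $\beta_\pm(\sigma_\pm)$ are therefore
\begin{align*}
\re\Bigl[4K^2\Lambda\frac{\bar\zeta}\zeta-\bar\zeta\Bigr]&=\Lambda(2K^2-\Lambda),\\
-\re\Bigl[i(6K\Lambda+4K^3)\frac{\bar\zeta}\zeta-16iK^3\Lambda^2\frac{\bar\zeta}{\zeta^2}\Bigr]&=3\sqrt3\,K(2K^2-\Lambda).
\end{align*}
In view of \eqref{marginal},
\[
\beta_\pm(\sigma_\pm)=(K^2-\xi_\pm^2)\,\Lambda_\pm\,\bigl(1,\ \Lambda_\pm^4/E\bigr).
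\]
By (b), these vectors are positive multiples of $(1,\Lambda_+^4/E)$ and $-(1,\Lambda_-^4/E)$, with $\Lambda_+>\Lambda_-$. So they are independent, and $(0,1)$ is a combination of them with positive coefficients. Both facts hold uniformly on $\overline{B_n}$, and they persist for $b_\pm/d_\pm$ when $j$ is large.

The inverse matrix is thus $O(L_j^{1/2})$. Its derivatives are bounded by powers of $j$ because those of $b_\pm$ are. In rescaled variables the right side of \eqref{amp} is $(0,2^{-2j}J_0(p))$, and $J_0>0$. Hence $a_\pm^2\asymp L_j^{1/2}2^{-2j}$, and taking square roots finishes the proof.
\end{proof}

\subsection{Correction of the Residual}
Fix the amplitudes $a_\nu$ of Proposition \ref{stress}. For admissible $H$ put
\[
A[H]=\sum_\nu\phi_\nu a_\nu Y_\nu[H],\qquad J[H]=\sum_\nu\phi_\nu^2a_\nu^2\,b_{\nu,3}[H].
\]
Then $A[H]$ has grade $1$ and $\cL A[H]$ is negligible. Distinct labels do not interact, so the second entry of $\Pi\cB(A,A)$ is $wJ[H]$. For $H=H_0$, identities \eqref{amp} and \eqref{J} give
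\begin{equation}\label{balance}
J[H_0]=J_0,\qquad \Pi\bigl((0,0,g_0,0)+\cB(A,A)\bigr)=0.
\end{equation}

\begin{proposition}\label{iterate}
For every $k\ge1$ there are an admissible $H_k$ and an unknown $Y_k$ with the following properties.
\begin{enumerate}
\item $Y_k-A[H_k]$ has grade $2$.
\item Up to a negligible term, $R(H_k,Y_k)$ has wave part of grade $k+1$ and mean part of grade $k+2$.
\item $(H_{k+1}-H_k)/H_0\in S^k$, and $Y_{k+1}-Y_k$ has grade $k+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We omit negligible terms. Suppose that $Y-A$ has grade $2$ and that $Z$ has grade $l\ge2$. By Lemma \ref{expand},
\begin{equation}\label{change}
R(H,Y+Z)-R(H,Y)=\cL Z+2\cB(A,Z)+(\text{grade }l+2),
\end{equation}
and $\cB(A,Z)$ has grade $l+1$.

Take $H_1=H_0$. By \eqref{balance} and Proposition \ref{inverse}(1), there is $Z$ of grade $2$ such that $\cL Z$ cancels the mean part of $(0,0,g_0,0)+\cB(A,A)$. Then $Y_1=A+Z$ satisfies (1) and (2).

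Now let $(H,Y)=(H_k,Y_k)$. We modify this pair in four steps, keeping the same names.

\emph{Step 1: the wave part.} By Proposition \ref{inverse}(2), we cancel the wave part of $R$ with a correction of grade $k+1$. By \eqref{change}, the whole residual now has grade $k+2$. Let $r\in S^{k-228}$ be the second entry of its defect.

\emph{Step 2: the defect on $\Sigma$.} To leading order, the pulses can change $r$ only by multiples of $w_0$. We remove the values of $r$ on $\Sigma$ by changing the profile. The set $\Sigma$ is a graph over $(t,X)$. Define
\[
h(t,X)=\frac{Hr}{6J_0s_y^3}\Big|_\Sigma,\qquad
\tilde H=H+h(t,X)\,(s+\tau^{1/228})^3\,\psi(1+s\tau^{-1/228}).
\]
On the support of the cutoff we have $\tau\asymp q^{228}$, and $h$ has order $k+221$ there. Hence $(\tilde H-H)/H_0\in S^k$. The difference $\tilde H-H$ vanishes to third order on $\Sigma$, so
\begin{equation}\label{onsigma}
\tilde g=g,\qquad \tilde w-w=-r/J_0\qquad\text{on }\Sigma.
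\end{equation}

Replace $(H,Y)$ by $(\tilde H,\,Y-A[H]+A[\tilde H])$. This leaves $Y-A$ unchanged. We examine the terms of Lemma \ref{expand}, using \eqref{lip}.
\begin{itemize}
\item The term $\cL Y=\cL(Y-A)$ changes by grade $k+2$, and it has no defect.
\item The terms $(0,0,g,0)$ and $\cB(A,A)$ change by grade $k+2$.
\item The terms $\cB(Y,Y)-\cB(A,A)$ and $\cP$ change by grade $k+3$.
\end{itemize}
So the new residual still has grade $k+2$. Up to grade $k+3$, the second entry of its defect is
\[
r+(\tilde g-g)+\tilde wJ[\tilde H]-wJ[H].
\]
We have $J[\tilde H]-J_0\in S^{-59}$, $w-w_0\in S^{-167}$ and $J[\tilde H]-J[H]\in S^{k-60}$. Hence, again up to grade $k+3$, this entry equals
\[
\bigl[r+(\tilde g-g)+J_0(\tilde w-w)\bigr]+w_0\bigl(J[\tilde H]-J[H]\bigr).
\]
The bracket vanishes on $\Sigma$ by \eqref{onsigma}. By \eqref{divide}, the new defect has the form
\[
(r_2,\,w_0r_3)+(\text{grade }k+3),\qquad r_2\in S^{k-122},\quad r_3\in S^{k-60}.
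\]

\emph{Step 3: the rest of the defect.} On each patch, solve
\[
2a_+a_+'\,b_+[H_0]+2a_-a_-'\,b_-[H_0]=-(r_2,r_3).
\]
By Proposition \ref{stress}, the solutions $a_\pm'$ are slow and belong to $S^{k+1}$. Add $Z=\sum_\nu\phi_\nu a_\nu'Y_\nu[H]$ to $Y$. Then $\cL Z$ is negligible, and $2\Pi\cB(A,Z)=-(r_2,w_0r_3)$ up to grade $k+3$. By \eqref{change}, the residual has grade $k+2$ and its defect has grade $k+3$.

\emph{Step 4: the mean part.} The mean part of the residual is now the sum of a term of grade $k+3$ and a term of grade $k+2$ with zero defect. Cancel the latter by Proposition \ref{inverse}(1). By \eqref{change} with $l=k+2$, the new errors have grade $k+3$. The resulting pair is $(H_{k+1},Y_{k+1})$.
\end{proof}

\subsection{The Blow-up Result}\label{sum}
\begin{proof}[Proof of Theorem \ref{main}]
It suffices to treat $d=5$. For larger $d$ we add zero components and let nothing depend on the new variables.

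Let $u^k$ be the velocity obtained from $(H_k,Y_k)$ through \eqref{ansatz} and \eqref{U}, with $\theta=t$. It is smooth on a set $\{0<q<q_k\}\times\T$. From now on $\partial^\alpha$ denotes derivatives in $(x,t)$. Each such derivative costs at most a factor $q^{-255}$, including derivatives of the phases. The phases for $H_{k+1}$ and $H_k$ differ by a symbol of order $k-6$. Proposition \ref{iterate} therefore gives
\begin{equation}\label{bounds}
|\partial^\alpha u^k|\le C_{k,\alpha}\,q^{-500(1+|\alpha|)},\qquad
|\partial^\alpha(u^{k+1}-u^k)|+|\partial^\alpha\cK(u^k)|\le C_{k,\alpha}\,q^{k-500(1+|\alpha|)}.
\end{equation}

We have $|\partial^\alpha\psi(q/\rho)|\le C_\alpha q^{-228|\alpha|}$ uniformly in $\rho\in(0,1)$. Hence we can choose $\rho_k\downarrow0$, with $\rho_k<\min(q_k,q_{k+1})$, so that
\[
\bigl|\partial^\alpha\bigl(\psi(q/\rho_k)(u^{k+1}-u^k)\bigr)\bigr|\le2^{-k}q^{k-1-500(1+|\alpha|)}\qquad\text{for }|\alpha|\le k.
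\]
Define the locally finite sum
\[
v=u^{501}+\sum_{k\ge501}\psi(q/\rho_k)(u^{k+1}-u^k).
\]
For $k\ge501$, $|\alpha|\le k$ and $q<\rho_k/2$, we have $|\partial^\alpha(v-u^k)|\le q^{k-1-500(1+|\alpha|)}$. Together with \eqref{bounds}, this gives
\[
\partial^\alpha\cK(v)=O\bigl(q^{k-1-500(5+|\alpha|)}\bigr)\qquad\text{for }|\alpha|\le k-4.
\]
Since $k$ is arbitrary, every derivative of $\cK(v)$ tends to zero as $q\to0$.

Put $u=\psi(q/\rho)v$, with $\rho$ so small that $u$ is supported in $t>-T/2$ and $|x_1|,\dots,|x_4|<1$. We regard $u$ as a function on $\T^5\times(-\infty,0)$ and set $f=\cK(u)$. The function $f$ is smooth up to $t=0$ away from the circle $X=y=0$, and all its derivatives tend to zero at that circle. Hence $f\in C^\infty(\T^5\times(-\infty,0])$. A smooth function on a closed half-space has a smooth extension across the boundary \cite{Se}. We extend $f$ in time in this way and cut it off for large $t$.

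The difference $v-u^{501}$ is bounded. By \eqref{ansatz} and \eqref{U},
\[
u=H_0^{-1}e_1+o(q^{-224})\qquad\text{as }q\to0,
\]
and $H_0\asymp q^{224}$. We always have $q\ge c|t|^{1/228}$. On the set $|X|\le|t|^{2/228}$, $|y|\le|t|^{56/228}$ we have $q\asymp|t|^{1/228}$. Therefore
\[
\|u(t)\|_{L^\infty}\asymp|t|^{-224/228}=|t|^{-56/57},\qquad \|u(t)\|_{L^2}^2\ge c|t|^{(62-448)/228}.
\]
Translating time by $T$ completes the proof.
\end{proof}

\begin{remark}
Since $u_5\equiv0$, no bound on a single prescribed component is a regularity criterion for the smoothly forced equation when $d\ge5$.
\end{remark}

\subsection{Dimensions Two and Three}\label{lowdim}
Above, curvature lets a large tangential velocity act on the normal velocity. If a lower-order term supplies this coupling, two dimensions suffice and the construction is explicit.

\begin{theorem}\label{low}
Let $d\ge2$ and $\lambda\in\R$. There are $T>0$ and $\kappa\in C^\infty(\T\times[0,T])$ such that, for every $\varepsilon>0$, the equation
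\[
\partial_tu+(u\cdot\nabla)u+\lambda\Delta u+\Delta^2u=\varepsilon\,\kappa(x_1,t)\,u_2\,e_1
\]
has a solution $u\in C^\infty(\T^d\times[0,T))$ with $u_2(0,t)=\varepsilon^{-1}e^{1/(T-t)}$ and $u_i\equiv0$ for $i\ge3$.
\end{theorem}

\begin{proof}
In this proof $y=x_1\in[-\pi,\pi]$, $\tau=T-t$ and $L=\partial_t+\lambda\partial_y^2+\partial_y^4$. Put
\[
\rho=\tau(1+y^2)+\gamma y^4,\qquad 24\gamma=13+(24-2\lambda)\tau,\qquad \Theta_1=\tfrac14\bigl(2+e^{(\lambda-1)t}\cos y\bigr).
\]
Choose $T$ so small that $\gamma\ge\frac14$ and $0<\Theta_1<1$. Note that $L\Theta_1=0$. For $\varphi=1/\rho$ we compute, at $y=0$,
\[
e^{-\varphi}Le^\varphi=\varphi_t+\lambda\varphi_{yy}+\varphi_{yyyy}+3\varphi_{yy}^2
=\frac1{\tau^2}-\frac{2\lambda}\tau+\Bigl(\frac{24}\tau-\frac{24\gamma}{\tau^2}\Bigr)+\frac{12}{\tau^2}=0.
\]
Hence $Le^\varphi=e^\varphi y^2P/\rho^8$ for a polynomial $P(\tau,y)$. Define
\[
\Theta=\psi(y)e^\varphi+(1-\psi(y))\Theta_1,\qquad v=-\frac{L\Theta}{\Theta_y},\qquad \kappa=\frac{Lv+vv_y}\Theta.
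\]
The function $\Theta$ is positive, even and periodic. Both $e^\varphi$ and $\Theta_1$ have negative derivative on $(0,\pi)$, and $e^\varphi>1>\Theta_1$. So $\Theta_y<0$ there.

We have $v=0$ near $y=\pm\pi$. For $|y|\le\frac12$,
\[
v=\frac{yP}{\rho^6(2\tau+4\gamma y^2)},\qquad 2\tau+4\gamma y^2\ge\rho.
\]
Thus $v$ is smooth except at $(y,t)=(0,T)$, and each of its derivatives is bounded by a power of $1/\rho$. Near that point $1/\Theta=e^{-1/\rho}$, so all derivatives of $\kappa$ tend to zero there. Hence $\kappa$ is smooth on $\T\times[0,T]$.

By construction, $L\Theta+v\Theta_y=0$ and $Lv+vv_y=\kappa\Theta$. Therefore $u=(v,\Theta/\varepsilon,0,\dots,0)$ is the required solution.
\end{proof}

\begin{remark}
The added term contributes at most $C_m\varepsilon\|u\|_{H^m}^2$ to the $H^m$ energy identity, and for $d=3$ one component of the singular solution is zero. A proof of global regularity for $d=2,3$, or of the one-component criterion sought in \cite{LRY,RV}, must therefore use a structure that this term destroys. This answers Q2.
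\end{remark}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{profile}]
Let $N=224$ and $r=s+1$, and consider the positive polynomial
\[
h_1(s)=1-Nr+N^2r^2+r^4+Mr^N,\qquad M>0.
\]
It satisfies
\begin{align*}
h_1'''&=r\bigl[24+MN(N-1)(N-2)r^{N-4}\bigr],\\
Nh_1-sh_1'&=r\bigl[N(N+1)+N^2(N-2)r+4r^2+(N-4)r^3+NMr^{N-2}\bigr].
\end{align*}
Fix $M$ so large that both brackets are positive on $\R$.

It remains to adjust the behavior at infinity. The rational function $\varrho_1=N-sh_1'/h_1$ satisfies $(s\partial_s)^i\varrho_1=O(1/|s|)$ for every $i\ge0$. For large $R$, put
\[
\varrho=\psi(s/R)\varrho_1+(1-\psi(s/R))\operatorname{sgn}(s)\,s^{-228}.
\]
Let $h=h_1$ for $|s|\le R/2$, and continue $h$ by the equation $sh'=(N-\varrho)h$. Then $h>0$. For $|s|\ge R/2$, the function $\varrho$ has the sign of $s$, and
\[
s^3h'''/h=N(N-1)(N-2)+O(1/R)>0.
\]
Hence $h'''$ and $\varrho$ both have the sign of $s+1$, with a simple zero at $s=-1$.

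Define $H_0=\tau^{224/228}h(s\tau^{-1/228})$. Then
\[
\partial_\tau H_0=\frac{\varrho(s\tau^{-1/228})}{228\,\tau}\,H_0,
\]
which proves the three assertions for $\tau>0$. For $\pm s\ge R\tau^{1/228}$ we have
\[
H_0=c_\pm s^{224}\exp\bigl(\pm\tau s^{-228}/228\bigr),\qquad c_\pm>0.
\]
This is smooth up to $\tau=0$. There $\partial_s^3H_0\ne0$, and $\partial_\tau H_0/\partial_s^3H_0$ is a positive multiple of $|s|^{-225}$.
\end{proof}

\end{document}
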